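# Module-wise Importance Sampling Is an Implicit Threshold: Near-Optimal Interpolation in Sparse Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Module-wise importance sampling (MISA) chooses which weights to train from a softmax of stale squared gradient norms. Its authors found that it can outperform uniform sampling, greedy selection and even full training, and suggested that it acts as a regularizer. We prove such an effect in linear regression with $n$ samples, noise variance $\sigma^2$, bounded signal-to-noise ratio, and $d\ge n^{1+\epsilon}$ isotropic Gaussian features in modules of size $m=o(n/\log^2d)$. We keep MISA's sampling rule, and use one module per round, full-batch gradient steps and a polynomially small learning rate.

Suppose the target lies on $k$ modules, with $km\log^2d=o(n)$. With inverse temperature $\eta$ a small constant times $n/\sigma^2$, training to zero loss gives excess risk $O(\sigma^2(km\log d/n+n/d))$. This is minimax optimal among interpolating estimators, up to a constant for bounded $m$ and a logarithm in general. It needs no penalty and no early stopping. The bound follows from an oracle inequality which shows that the sampler implicitly thresholds the modules. In contrast, full gradient descent, uniform sampling and overly greedy sampling (polynomially bounded $\eta\sigma^2\ge n\log^4d$) are asymptotically no better than not training.

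## 1 Introduction

Block-wise optimizers such as BAdam [2], LISA [3] and MISA [1] save memory by updating a small part of a model at a time. MISA, due to Liu et al., keeps for each module $b$ a moving average $G_b$ of its squared gradient norm, refreshed only when $b$ is trained. It samples $b$ with probability proportional to $\exp(\eta G_b)$.

The experiments in [1] suggest a benefit beyond memory. On mathematical reasoning, this rule scores 73.6, against 71.1 for uniform sampling and 71.2 for top-$K$ selection. On a 130M-parameter model it reaches a lower validation perplexity than full Adam. The theory in [1] cannot explain this. It bounds training gradients, and its bound is best under uniform sampling.

**Motivating questions.** An overparameterized model has many solutions with zero training loss, and the sampler influences which one is reached.

> *Q1. Which solution does softmax importance sampling select?*
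>
> *Q2. How does its test error compare with the best possible?*
>
> *Q3. Why should an intermediate temperature beat both uniform and greedy selection?*

**Main contributions.** We answer these questions in the Gaussian regression model of Section 3, for full-batch gradient steps with a polynomially small learning rate.

- **C1. Implicit thresholding.** At bounded signal-to-noise ratio and for $\eta\le cn/\sigma^2$, the limit is close to the target with its small modules set to zero, provided that few modules are large. The threshold has order $\sqrt{m\log d/\eta}$ (Theorem 1).
- **C2. Near-optimal interpolation.** For sparse targets, $\eta=cn/\sigma^2$ attains the minimax risk of interpolation up to a factor $O(\min\{m,\log d\})$ (Corollary 1). Normalizing the scores by the loss extends this to signal-to-noise ratios as large as $d$ (Theorem 3).
- **C3. Failure on both sides.** For a target spread evenly over $k$ modules, learning succeeds when $km\log d\ll\eta\sigma^2\le cn$. It fails below this window, and for polynomially bounded $\eta\sigma^2\ge n\log^4d$ (Corollary 1 and Theorem 2).

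**Table 1.** Excess risk at zero training loss, for $m=1$, a sufficiently sparse target and $\|\theta^*\|=\sigma=1$.

| Method | Excess risk |
|---|---|
| Full gradient descent, uniform sampling | $\Theta(1)$ |
| Minimum $\ell_1$ norm [11] | $\Theta(1/\log(d/n))$ |
| Minimum $\ell_p$ norm, 1-sparse target [12] | polynomial, near $1/n$ for suitable $p,d$ |
| Sparse estimator, then a separate fit of its residual [9] | $O(k\log d/n+n/d)$ |
| **Softmax importance sampling (this paper)** | $O(k\log d/n+n/d)$ |
| Any interpolator, worst case [9, 17] | $\Omega(k\log d/n+n/d)$ |

## 2 Related Work

**Sampling rules for coordinate descent.** Greedy [4], non-uniform [5] and adaptive [6, 7] rules have mostly been analyzed for their speed on the training loss. Here the sampling rule decides whether the final model generalizes.

**Interpolation of noisy data.** Minimum $\ell_2$ interpolation can be harmless for suitable covariances [8], but it loses the signal when features are isotropic and $d\gg n$. Sparse interpolators keep the signal but fit noise harmfully [10, 11]. Two works are closest to ours. Muthukumar et al. [9] identify the unavoidable cost $\sigma^2n/d$ and attain the optimal rate with an explicitly two-stage estimator. Donhauser et al. [12] obtain fast rates for minimum $\ell_p$ interpolation of a 1-sparse target. To our knowledge, the optimal rate had not been proved for a single descent procedure on the unpenalized loss, run to convergence.

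**Implicit regularization.** The effect of an optimizer's geometry on its limit is studied in [16]. Guarantees for noisy sparse regression by boosting [13] or reparameterized gradient descent [14, 15] stop before the noise is fitted. Ours concern the limit, in the original parameterization.

## 3 Module-wise Importance Sampling

### 3.1 Problem Formulation

Let $\theta=(\theta_1,\dots,\theta_B)$ with $\theta_b\in\mathbb R^m$ and $d=Bm$. We observe $y=X\theta^*+\xi$. The matrix $X\in\mathbb R^{n\times d}$ has independent $N(0,1)$ entries, and $\xi\sim N(0,\sigma^2I)$ is independent of $X$, with $\sigma>0$. The training loss is
$$f(\theta)=\frac1{2n}\|X\theta-y\|^2,$$
and the excess test risk is $\|\theta-\theta^*\|^2$. An *interpolator* is a point with $f=0$. For a set $S$ of modules, $\theta^*_S$ agrees with $\theta^*$ on $S$ and is zero elsewhere.

### 3.2 Block Sampling Strategy

**Algorithm 1.** The parameters are $\eta\ge0$, $\alpha>0$, $T\ge1$, $\beta\in[0,1)$ and $\rho\in(0,\infty]$. Start from $\theta=0$ and $G=0$, and repeat the following round.

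1. Draw $b$ with probability proportional to $\exp(\eta G_b)$. Set $Z=\max\{1,2f(\theta)/\rho^2\}$.
2. For $t=0,\dots,T-1$, compute $g^t=\nabla_bf(\theta)$ and set $\theta_b\leftarrow\theta_b-(\alpha/T)g^t$.
3. Set $G_b\leftarrow\beta G_b+\frac{1-\beta}{ZmT}\sum_t\|g^t\|^2$. Leave the other scores unchanged.

**Remark 1.** For $\rho=\infty$ this is the sampling rule of [1], including its zero initialization, moving average, scaled norm and stale scores. Step 2 is the block gradient step for which [1] derives the rule. Their implementation uses stochastic Adam steps on several modules at once. Among our results, only Theorem 3 uses a finite $\rho$.

## 4 Generalization Analysis

**Limitations of existing analyses.** Risk bounds for interpolators usually start from a variational description, such as a minimum norm property. The limit of Algorithm 1 is random and depends on the whole trajectory.

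**New challenges.** Sampling weights can differ by exponentially large factors. One module may therefore be fitted almost completely before any other score is refreshed, even with a polynomially small learning rate. Moreover, the residual depends on every feature, so the scores of irrelevant modules are not functions of independent Gaussians.

**Analysis highlights.** We embed the sampler in continuous time, a classical device for urn processes [19], and proceed in three steps.

1. We pair each update with the waiting time that *follows* it. This removes the effect of staleness on time averages, however large the weights are (Lemma 2).
2. The sampler's own randomness hides the irrelevant features from the early trajectory. The signal is therefore fitted before those modules move (Lemma 3). The comparison with a run on the true support is inspired by Tropp and Gilbert [20].
3. Afterwards, the update field $g\mapsto e^{\eta\|g\|^2/m}g$, a dual-space preconditioner in the sense of [21], is monotone. This keeps the residual aligned with the noise, which is spread thinly over all modules (Lemma 5).

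**Main results.** We let $n\to\infty$. Quantities not declared fixed may depend on $n$. "With high probability" (whp) means with probability $1-o(1)$ over the data and the sampler. The notation $O_P$ means bounded in probability, with constants depending only on fixed parameters.

**Assumption 1.** We have $d\ge n^{1+\epsilon}$, $m\log^2d=o(n)$ and $\alpha=d^{-a}$. The parameters $\epsilon>0$, $T$, $\beta$ and $a\ge a_0$ are fixed, where $a_0$ is a sufficiently large absolute constant.

**Assumption 2.** We have $\|\theta^*\|\le K\sigma$ for a fixed $K\ge1$.

Under Assumption 1, the iterates converge whp to an interpolator $\hat\theta$ (Lemma 1).

**Theorem 1 (Implicit thresholding).** *Under Assumptions 1 and 2 there is $c=c(\epsilon,K)>0$ with the following property. Let $\rho=\infty$ and $0\le\eta\le cn/\sigma^2$. Define*
$$\lambda^2=\frac{c\,m\log d}{\eta},\qquad S=\{b:\|\theta_b^*\|>\lambda\},$$
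*and suppose that $|S|m\log^2d=o(n)$. Then*
$$\|\hat\theta-\theta_S^*\|^2=O_P\Big(|S|\lambda^2+\frac{\sigma^2n}{d}\Big),$$
*where $|S|\lambda^2=0$ if $S$ is empty. Consequently,*
$$\|\hat\theta-\theta^*\|^2=O_P\Big(\sum_b\min\{\|\theta_b^*\|^2,\lambda^2\}+\frac{\sigma^2n}{d}\Big).$$

Two special cases follow at once.

**Corollary 1.** *In the setting of Theorem 1:*

*(i) If $\theta^*$ lies on $k$ modules, $km\log^2d=o(n)$ and $\eta=cn/\sigma^2$, then*
$$\|\hat\theta-\theta^*\|^2=O_P\Big(\sigma^2\Big(\frac{km\log d}{n}+\frac nd\Big)\Big).$$

*(ii) If $\eta\max_b\|\theta_b^*\|^2\le cm\log d$, which includes uniform sampling, then $\|\hat\theta\|^2=O_P(\sigma^2n/d)$. Hence $\|\hat\theta-\theta^*\|=\|\theta^*\|+o_P(\sigma)$.*

Full gradient descent from zero also satisfies the conclusion of (ii). Its limit is the minimum $\ell_2$ interpolator, whose squared norm is at most $\|y\|^2/\lambda_{\min}(XX^\top)$.

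**Remark 2 (Optimality).** Every interpolator satisfies $X(\hat\theta-\theta^*)=\xi$. Its risk is thus at least $\|\xi\|^2/\|X\|^2=(1-o_P(1))\sigma^2n/d$, as observed in [9]. Also, every estimator has risk $\Omega(\sigma^2k(m+\log(B/k))/n)$ with constant probability for some target on $k$ modules [17]. The targets used for that bound have norm $o(\sigma)$ in our regime, and $\log(B/k)\asymp\log d$. So (i) is minimax optimal among interpolators up to $O(\min\{m,\log d\})$. When $d\ge n^2$, the same holds among all estimators.

**Theorem 2 (Failure of greedy sampling).** *Under Assumptions 1 and 2, let $\rho=\infty$ and $n\log^4d\le\eta\sigma^2\le1/\alpha$. Then*
$$\|\hat\theta-\theta^*\|\ge\|\theta^*\|-o_P(\sigma).$$

In this regime the first modules to be visited fit the data before the relevant ones are found. This resembles the observation in [1] that top-$K$ selection leaves many modules unvisited.

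**Theorem 3 (Large signal-to-noise ratio).** *Under Assumption 1 there is $c=c(\epsilon)>0$ with the following property. Let $\theta^*$ lie on $k$ modules, with $km\log^2d=o(n)$. Let $2\sigma\le\rho<\infty$, $\|\theta^*\|\le d\rho$ and $\eta=cn/\rho^2$. Then*
$$\|\hat\theta-\theta^*\|^2=O_P\Big(\rho^2\Big(\frac{km\log d}{n}+\frac nd\Big)\Big).$$

Taking $\rho\asymp\sigma$ gives the rate of Corollary 1(i) without Assumption 2. In neither case does the algorithm need to know $k$.

## 5 Conclusion and Limitation

**Conclusions.** In sparse Gaussian regression, the softmax of squared gradient norms is greedy on signal and nearly uniform on noise. These are the two behaviors that a good interpolator needs. The balance between exploration and exploitation in MISA thus has a statistical role, and the noise level determines the right temperature.

**Limitations.** We do not treat Adam, minibatches, several modules per round, correlated features or nonlinear networks. The exponent $a_0$ is not optimized. The range $cn<\eta\sigma^2<n\log^4d$ remains open, and Theorem 2 relies on the zero initialization of the scores.

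## References

1. Y. Liu, R. Deng, Y. He, X. Wang, T. Yao, K. Yuan. MISA: Memory-efficient LLMs optimization with module-wise importance sampling. arXiv:2511.00056, 2025.
2. Q. Luo, H. Yu, X. Li. BAdam: A memory efficient full parameter optimization method for large language models. NeurIPS, 2024.
3. R. Pan et al. LISA: Layerwise importance sampling for memory-efficient large language model fine-tuning. NeurIPS, 2024.
4. J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. ICML, 2015.
5. Z. Qu, P. Richtárik. Coordinate descent with arbitrary sampling I: Algorithms and complexity. arXiv:1412.8060.
6. R. Flamary, A. Rakotomamonjy, G. Gasso. Importance sampling strategy for non-convex randomized block-coordinate descent. arXiv:1606.07286.
7. F. Salehi, P. Thiran, L. E. Celis. Coordinate descent with bandit sampling. NeurIPS, 2018.
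8. P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. PNAS, 2020.
9. V. Muthukumar, K. Vodrahalli, V. Subramanian, A. Sahai. Harmless interpolation of noisy data in regression. IEEE J. Sel. Areas Inf. Theory, 2020.
10. N. Chatterji, P. Long. Foolish crowds support benign overfitting. JMLR, 2022.
11. G. Wang, K. Donhauser, F. Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. AISTATS, 2022.
12. K. Donhauser, N. Ruggeri, S. Stojanovic, F. Yang. Fast rates for noisy interpolation require rethinking the effects of inductive bias. ICML, 2022.
13. P. Bühlmann. Boosting for high-dimensional linear models. Ann. Statist., 2006.
14. T. Vaškevičius, V. Kanade, P. Rebeschini. Implicit regularization for optimal sparse recovery. NeurIPS, 2019.
15. J. Li, T. Nguyen, C. Hegde, R. Wong. Implicit regularization for group sparsity. arXiv:2301.12540.
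16. S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. ICML, 2018.
17. K. Lounici, M. Pontil, S. van de Geer, A. Tsybakov. Oracle inequalities and optimal inference under group sparsity. Ann. Statist., 2011.
18. G. Raskutti, M. Wainwright, B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. JMLR, 2010.
19. K. Athreya, S. Karlin. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. Ann. Math. Statist., 1968.
20. J. Tropp, A. Gilbert. Signal recovery from random measurements via orthogonal matching pursuit. IEEE Trans. Inf. Theory, 2007.
21. C. Maddison, D. Paulin, Y. W. Teh, A. Doucet. Dual space preconditioning for gradient descent. SIAM J. Optim., 2021.
22. N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.

# Appendix: Theoretical Analysis

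## A.1 Notation

Put $A=X/\sqrt n$, with column blocks $A_b$, and let $r=A\theta-y/\sqrt n$. Then $2f=\|r\|^2$ and $g_b:=\nabla_bf=A_b^\top r$. Set
$$\kappa=\eta/m,\qquad \ell=\log(1/\alpha),\qquad\gamma=2n/d.$$
We call $x_b=\eta G_b$ the *exponent* of module $b$. The power in $d^{O(1)}$ is always an absolute constant, independent of $a$. All inequalities are for large $n$.

**The design.** By the standard bounds on singular values of Gaussian matrices, whp
$$\max_b\|A_b\|\le2,\qquad \frac d{2n}I\preceq AA^\top\preceq\frac{2d}nI,\qquad R:=\frac{\|y\|}{\sqrt n}\le2\sqrt{\sigma^2+\|\theta^*\|^2}.\tag{1}$$
Theorem 1 of [18] states that whp $\|Aw\|\ge\frac14\|w\|-9\sqrt{\log d/n}\,\|w\|_1$ for all $w\in\mathbb R^d$. Hence
$$\|w\|\le4\|Aw\|+36\sqrt{m\log d/n}\,\sum_b\|w_b\|.\tag{2}$$
Let $\mathcal E$ be the event that (1) and (2) hold.

**One round.** Consider a round on module $b$ that starts with gradient $g$. Then $g^t=(I-\frac\alpha TA_b^\top A_b)^tg$. On $\mathcal E$ this matrix power lies between $(1-4\alpha)I$ and $I$. So the round changes $\theta_b$ by $-\alpha\hat g$ and applies a linear contraction $r\mapsto r^+$, where
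$$\|\hat g\|\le\|g\|,\qquad\|\hat g-g\|\le4\alpha\|g\|,\qquad\|r^+\|^2\le\|r\|^2-\alpha\|g\|^2.\tag{3}$$

**Clocks.** Give module $b$ an exponential clock of rate $e^{x_b}\ge1$, and perform a round on $b$ when its clock rings. The sequence of rounds has exactly the law of Algorithm 1. The rate of $b$ changes only in its own rounds. After each of them, its next wait is therefore $Ee^{-x_b}$, with $E$ a fresh $\mathrm{Exp}(1)$ variable. On $\mathcal E$ the rates are bounded, so the process does not explode.

In sums over rounds, $r$ and $g$ are evaluated at the start of the round. Define the path length $\mathcal M=\alpha\sum_{\rm rounds}\|g\|$.

**Lemma 1.** *Condition on data in $\mathcal E$. Start from any state, with residual $r_0$ and nonnegative exponents of sum $x_{\rm tot}$. Then:*

*(i) $\alpha\sum\|g\|^2\le\|r_0\|^2$, and $\mathbb E\|r(t)\|^2\le e^{-\alpha t/\gamma}\|r_0\|^2$.*

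*(ii) At most $N_1:=\kappa\|r_0\|^2/\alpha+x_{\rm tot}/(1-\beta)$ rounds begin with the sampled exponent above $1$. The same bound holds for rounds that end with it above $1$.*

*(iii) $\mathbb E\mathcal M\le\big(16\sqrt{n/m}+\sqrt{\alpha N_1}\big)\|r_0\|$.*

*In particular, the iterates converge almost surely to an interpolator.*

*Proof.* The first bound in (i) telescopes from (3). Since all rates are at least $1$, the drift of $\|r\|^2$ is at most $-\alpha\|A^\top r\|^2\le-(\alpha/\gamma)\|r\|^2$. This gives the second bound.

A round replaces $x_b$ by at most $\beta x_b+(1-\beta)\kappa\|g\|^2$. The successive values of all exponents therefore sum to at most $x_{\rm tot}/(1-\beta)+\kappa\sum\|g\|^2\le N_1$. This gives (ii).

By Cauchy–Schwarz, rounds that begin with exponent above $1$ contribute at most $\sqrt{\alpha N_1}\|r_0\|$ to $\mathcal M$. The expected contribution of the other rounds is at most
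$$e\alpha\int_0^\infty\mathbb E\sum_b\|g_b\|\,dt\le e\alpha\sqrt{\frac{2Bd}n}\,\frac{2\gamma}{\alpha}\,\|r_0\|\le16\sqrt{n/m}\,\|r_0\|.\qquad\square$$

## A.2 A common setting for Theorems 1 and 3

In Theorem 1 we may take $\rho=2\sigma\sqrt{1+K^2}$, because on $\mathcal E$ this gives $Z=1$ throughout. In Theorem 3 let $S$ be the support of $\theta^*$. In both cases rescale so that $\rho=1$: divide $y$ and $\theta$ by $\rho$, and multiply $\eta$ by $\rho^2$. Put
$$k=|S|,\qquad\vartheta=\theta^*-\theta_S^*,\qquad\bar\sigma^2=\sigma^2+\|\vartheta\|^2,\qquad\Delta=\frac{k\log d}{\kappa}+\frac nd.$$
The first term of $\Delta$ is zero when $k=0$.

Fix $0<c_0\le1/280$ with $168c_0<\epsilon/(1+\epsilon)$. Take $c=c_0/(4(1+K^2))$ in Theorem 1 and $c=c_0$ in Theorem 3. Then
$$\kappa\le\frac{c_0n}m,\qquad\bar\sigma\le\frac12,\qquad\kappa\|\vartheta_b\|^2\le c_0\bar\sigma^2\log d,\qquad km\log^2d=o(n).\tag{4}$$
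On $\mathcal E$, Theorem 1 has $R\le1$ and $\Delta=O(1)$, while Theorem 3 has $R\le3d$ and $\Delta=o(1)$. It suffices to prove $\|\hat\theta-\theta_S^*\|^2=O_P(\Delta)$.

**Fresh scores.** Let $\Pi$ be the projection onto the unit ball, and define
$$q_b(r)=\kappa\|A_b^\top\Pi r\|^2.$$
A round sets $x_b\leftarrow\beta x_b+(1-\beta)\hat q_b(r)$, where $\hat q_b(r)=\frac\kappa T\sum_t\|(I-\frac\alpha TA_b^\top A_b)^tA_b^\top\Pi r\|^2$. On $\mathcal E$ we have $(1-8\alpha)q_b\le\hat q_b\le q_b\le4\kappa$, and both functions are $8\kappa$-Lipschitz.

**Effective noise.** Let
$$z=(X\vartheta+\xi)/\sqrt n,\qquad u=z/\|z\|,\qquad P=I-uu^\top,$$
so that $r=A(\theta-\theta_S^*)-z$. Gaussian conditioning gives $A=z\vartheta^\top/\bar\sigma^2+\tilde A$. Here $\tilde A$ is independent of $z$ and has independent $N(0,\Sigma/n)$ rows, with $\Sigma=I-\vartheta\vartheta^\top/\bar\sigma^2\preceq I$. The columns of $\tilde A$ outside $S$ are independent of $(z,A_S)$.

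We work on the event $\|z\|\le1.2\bar\sigma$, which holds whp. Put $\mu_b=1.2\|\vartheta_b\|/\bar\sigma$, so that $\sum_b\mu_b^2\le2$ and $\kappa\mu_b^2\le2c_0\log d$. Suppose $\|v\|\le1$ and $v$ is independent of $\tilde A_b$ given $z$. Then
$$\|A_b^\top v\|^2\le2\mu_b^2+2\chi/n,\tag{5}$$
where, given $z$, the variable $\chi$ is stochastically dominated by $\chi_m^2$. Gaussian concentration gives $\Pr(\chi/m>5x)\le e^{-2x}$ for $x\ge18$.

## A.3 From stale scores to fresh scores

**Lemma 2.** *Condition on data in $\mathcal E$. Let $\psi$ be $L$-Lipschitz on the ball of radius $R$, with $\psi(0)=0$. For a module $b$, define*
$$Y(t)=\sum_{\text{rounds on }b\text{ in }[0,t]}\psi(r)e^{-q_b(r)}-\int_0^t\psi(r(t'))\,dt'.$$
*Then $|\mathbb EY(\infty)|\le Ld^{O(1)}$ and $\mathbb E\sup_t|Y(t)|\le Ld^{O(1)}\alpha^{-1/2}$.*

*Proof.* Let the $j$-th round on $b$ occur at time $t_j$, start from residual $r_j$, and end with exponent $x^{(j)}$. Write $q^{(j)}=q_b(r_j)$ and $x^{(0)}=q^{(0)}=0$. Then $t_{j+1}-t_j=E_je^{-x^{(j)}}$, where $E_j\sim\mathrm{Exp}(1)$ is independent of the history through time $t_j$.

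Let $\tilde r=r_j$ on $[t_j,t_{j+1})$, and $\tilde r=0$ before $t_1$. For $t\in[t_J,t_{J+1})$,
$$\begin{aligned}Y(t)={}&\sum_{j\le J}\psi(r_j)\big(e^{-q^{(j)}}-e^{-x^{(j)}}\big)+\int_0^t\big(\psi(\tilde r)-\psi(r)\big)\,dt'\\&+\sum_{j\le J}\psi(r_j)e^{-x^{(j)}}(1-E_j)+\psi(r_J)(t_{J+1}-t).\end{aligned}$$
For $t<t_1$ only the integral is present. We bound the four terms, using $\mathbb E\mathcal M\le d^{O(1)}$ from Lemma 1.

*First term.* The moving average satisfies
$$|x^{(j)}-q^{(j)}|\le\beta|x^{(j-1)}-q^{(j-1)}|+\beta|q^{(j)}-q^{(j-1)}|+8\alpha(1-\beta)q^{(j)}.$$
The total variation of $r$ is at most $2\mathcal M$. Summing over $j$ gives
$$\sum_j|x^{(j)}-q^{(j)}|\le\frac{8\kappa(R+2\mathcal M)}{1-\beta}+8\kappa R^2.$$
Since $e^{-x}$ is $1$-Lipschitz on $[0,\infty)$, the supremum of the absolute value of the first term has mean at most $Ld^{O(1)}$.

*Second term.* After $t_1$, a jump of $r$ contributes to $\|\tilde r-r\|$ only until the next round on $b$. Given the history through that jump, this wait has mean at most $1$. Also $\mathbb Et_1=1$. Hence
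$$\mathbb E\int_0^\infty\|\tilde r-r\|\,dt\le R+2\mathbb E\mathcal M\le d^{O(1)}.$$

*Third and fourth terms.* The third term is a martingale in $J$. Its variance is at most
$$\mathbb E\sum_j\psi(r_j)^2e^{-2x^{(j)}}\le L^2R\,\mathbb E\sum_j\|r_j\|e^{-x^{(j)}}=L^2R\,\mathbb E\int_0^\infty\|\tilde r\|\,dt\le\frac{L^2d^{O(1)}}\alpha.$$
The last step uses the preceding bound and Lemma 1(i). So the martingale converges, its limit has mean zero, and Doob's inequality bounds its supremum. The square of the fourth term is at most the $J$-th summand of $\sum_j\psi(r_j)^2e^{-2x^{(j)}}E_j^2$. This series has mean at most $L^2d^{O(1)}/\alpha$. The fourth term therefore obeys the same supremum bound and tends to zero. $\square$

## A.4 The signal is fitted first

**Lemma 3.** *Let $\tau$ be the first time at which $q_b(r)\le2\ell$ for every $b\in S$. Then whp $\tau<\infty$ and $\|r(\tau)\|\le1$. Moreover,*
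$$\|\theta(\tau)-\theta_S^*\|^2+\|Pr(\tau)\|^2=O_P(\Delta).$$

*Proof.* **Step 1: $\tau$ is small.** Apply Lemma 2 to $\psi_b=(q_b-\ell)_+$. We have $\psi_be^{-q_b}\le\alpha q_b$, so the sum over rounds is at most $\kappa R^2$. Hence $\mathbb E\int_0^\infty\psi_b\,dt\le d^{O(1)}$. Before time $\tau$ we have $\sum_{b\in S}\psi_b\ge\ell$. Thus $\mathbb E\tau\le d^{O(1)}$ on $\mathcal E$, and whp $\tau\le t_*:=\alpha^{-1/10}$.

**Step 2: modules outside $S$ barely move.** Call a round *outside* if its module is not in $S$. Put $N_0=\lceil\alpha^{-1/4}\rceil$ and $N=\lceil\alpha^{-5/4}\rceil$. Stop the process once it has made $N_0$ outside rounds or $N$ rounds in total. We show that whp it is not stopped by time $t_*$.

Define a shadow residual $v$, starting at $r(0)$. In a round on $S$, it undergoes the same linear contraction as $r$. In an outside round it does not change. An outside round moves $r$ by at most $4\alpha R$, so until the stop
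$$\|r-v\|\le\delta_0:=4\alpha RN_0\le d^{O(1)}\alpha^{3/4}.$$

Let $\mathbb Q$ be the law of the modified process in which modules in $S$ record $\hat q_b(v)$ in place of $\hat q_b(r)$. Under $\mathbb Q$, the successive values of $v$ depend only on $z$, $A_S$ and the exponential variables of the modules in $S$. So (5) applies to each $\Pi v$ and each $b\notin S$. A union bound shows that, except with $\mathbb Q$-probability $B(N+1)\alpha^2=o(1)$,
$$q_b(v)\le4c_0\log d+10c_0\ell\le\ell/20\quad\text{for all }b\notin S,\text{ until the stop.}\tag{6}$$

We now transfer (6) to the true process. Fix data in $\mathcal E$. Both processes are determined by $B$ initial waits and one further wait drawn in each round. Given the same previous waits, the two log-rates for the next wait differ by some $x$ with $|x|\le8\kappa\delta_0\le1$. The Kullback–Leibler divergence between these exponential laws is $e^x-1-x\le x^2$. By the chain rule, the divergence between the stopped processes is at most
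$$N(8\kappa\delta_0)^2\le d^{O(1)}\alpha^{1/4}=o(1).$$
By Pinsker's inequality, (6) holds whp for the true process too.

On (6), every outside clock has rate at most $e\alpha^{-1/20}$ until the stop. The expected number of rounds in $[0,t_*]$ triggered at such a rate is at most $eB\alpha^{-3/20}=o(N_0)$. All other rounds begin with exponent above $1$, so they number at most $\kappa R^2/\alpha=o(N)$. Hence whp neither stopping condition is met by time $t_*$.

**Step 3: the error at $\tau$.** Let $w$ be the restriction of $\theta(\tau)-\theta^*$ to $S$. By Steps 1 and 2, whp
$$\sum_{b\notin S}\|\theta_b(\tau)\|\le\delta_0,\qquad\|r(\tau)-(A_Sw-z)\|\le\delta_0,\qquad\delta_0\le1/d.$$
Whp the singular values of $A_S$ lie in $[1/2,2]$. Also $\mathbb E\|A_S^\top z\|^2=km\bar\sigma^2/n\le\Delta$. By the definition of $\tau$,
$$\|A_S^\top r(\tau)\|\le\sqrt{2k\ell/\kappa}\,\max\{1,\|r(\tau)\|\}.$$
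Therefore
$$\|w\|\le4\big(\|A_S^\top r(\tau)\|+\|A_S^\top z\|+2\delta_0\big)=O_P(\sqrt\Delta)\max\{1,\|r(\tau)\|\}.$$

In Theorem 1, $\|r(\tau)\|\le R\le1$. In Theorem 3, $\Delta=o(1)$ and $\|r(\tau)\|\le0.6+2\|w\|+\delta_0$, which forces $\|r(\tau)\|\le1$ whp. So $\|w\|^2=O_P(\Delta)$ in both cases. Finally, $Pz=0$ gives $\|Pr(\tau)\|\le2\|w\|+\delta_0$. If $S$ is empty, then $\tau=0$ and all claims are immediate. $\square$

## A.5 The noise is spread out

Define
$$\zeta_b=A_b^\top u,\qquad W_b=\exp(6\kappa\|\zeta_b\|^2+2),\qquad F_b(t)=e^{t\kappa\|\zeta_b\|^2}\zeta_b\quad(0\le t\le1).$$
Let $W=\mathrm{diag}(W_bI_m)$ and $F=(F_b)_b$.

**Lemma 4.** *We have*
$$\Gamma:=\max\Big\{\|W\|,\ \|PAW\|,\ \sup_t\|F(t)\|,\ \sup_t\|PAF(t)\|\Big\}=O_P\big(\sqrt{d/n}\big).$$

*Proof.* By (5) with $v=u$, whp $\kappa\|\zeta_b\|^2\le14c_0\log d$ for all $b$. Hence $\|W\|^2\le e^4d^{168c_0}\le d/n$.

By (4), (5) and the moment generating function of $\chi_m^2$,
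$$\mathbb E\big[W_b^2(\|\zeta_b\|^2+m/n)\mid z\big]\le Ce^{24\kappa\mu_b^2}(\mu_b^2+m/n)$$
for an absolute constant $C$. The right side is $O(m/n)$ if $\mu_b^2\le m/n$, and $O(d^{48c_0}\mu_b^2)$ otherwise. Summing over $b$,
$$U:=\sum_bW_b^2(\|\zeta_b\|^2+m/n)=O_P(d/n).$$
Both $\|F(t)\|$ and $\|F'(t)\|$ are at most $\sqrt U$.

Given $(z,\zeta)$, the matrix $PA$ is distributed as $PH\Sigma^{1/2}/\sqrt n$, with $H$ an $n\times d$ standard Gaussian matrix. We have
$$\sup_t\|PAF(t)\|\le\|PAF(0)\|+\int_0^1\|PAF'(t)\|\,dt,$$
and the right side has conditional mean at most $2\sqrt U$. Finally, $\mathbb E\|HM\|\le\sqrt n\|M\|+\|M\|_F$ for any fixed matrix $M$ [22, Proposition 10.1]. So $\|PAW\|$ has conditional mean at most $\|W\|+\sqrt U$. $\square$

**Lemma 5.** *We have $\|\hat\theta-\theta(\tau)\|^2=O_P(\Delta)$.*

*Proof.* Work on the event $\|r(\tau)\|\le1$. From then on $\|r\|\le1$ and $q_b=\kappa\|g_b\|^2$. Measure time by $s=\alpha(t-\tau)/\gamma$, so that $\alpha\,dt=\gamma\,ds$. By Lemma 1 and the strong Markov property, the conditional mean of $\|r(s)\|^2$ is at most $e^{-s}$. Thus
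$$\int_0^\infty\|r\|\,ds+\int_0^\infty(1+s)^2\|r\|^2\,ds=O_P(1).\tag{7}$$
Whp $\|r\|\le e^{-d/4}$ at $s=d$. By Lemma 1(iii), the movement after that time is whp below $1/d$. It remains to treat $0\le s\le d$.

**Step 1: splitting the update.** Write $g_b=\bar g_b+h_b$, where
$$\bar g_b=\langle u,r\rangle\zeta_b,\qquad h_b=A_b^\top Pr.$$
Define a cutoff and a truncated field by
$$\nu_b=\max\{2\|\zeta_b\|,\kappa^{-1/2}\},\qquad\phi_b(g)=\exp\big(\kappa\min\{\|g\|,\nu_b\}^2\big)\,g,$$
and split the gradient as
$$g_b=e^{-q_b}\phi_b(g_b)+g_b^{\rm ex}.$$
The excess $g_b^{\rm ex}$ is a nonnegative multiple of $g_b$, and it vanishes unless $\|g_b\|>\nu_b$. If $\kappa=0$, it always vanishes and all terms containing it are omitted. Since $\|\bar g_b\|\le\nu_b/2$,
$$2\langle h_b,g_b^{\rm ex}\rangle\ge\nu_b\|g_b^{\rm ex}\|.\tag{8}$$

The map $\phi_b$ is continuous and piecewise smooth. Its Jacobian is symmetric, with eigenvalues in $[1,W_b^2]$. Averaging it along a segment gives
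$$\phi_b(g_b)=\phi_b(\bar g_b)+J_bh_b,\qquad I\preceq J_b\preceq W_b^2I.$$
Let $J=\mathrm{diag}(J_b)$, $V=\|Pr\|^2$ and $D=\gamma\langle h,Jh\rangle$. By (1),
$$D\ge V,\qquad D\ge\gamma\|W^{-1}Jh\|^2.\tag{9}$$
The vector $\bar\phi=(\phi_b(\bar g_b))_b$ equals $\langle u,r\rangle F(\langle u,r\rangle^2)$. Therefore
$$\|\bar\phi\|\le\Gamma\|r\|,\qquad\|PA\bar\phi\|\le\Gamma\|r\|.\tag{10}$$

**Step 2: an energy inequality.** We have $\|g_b\|,\|h_b\|\le2$. By (3) and (8), a round on $b$ satisfies
$$V^+\le V-2\alpha e^{-q_b}\langle h_b,\phi_b(g_b)\rangle-\alpha\nu_b\|g_b^{\rm ex}\|+24\alpha^2\|g_b\|.$$
Apply Lemma 2 to each function $\langle h_b,\phi_b(g_b)\rangle$ and to each coordinate of $\phi_b(g_b)$. There are at most $2d$ of these functions of $r$. They vanish at $0$, and whp they are $d^{O(1)}$-Lipschitz on the ball of radius $R$. After multiplication by $\alpha$, their total error has conditional mean at most $d^{O(1)}\sqrt\alpha$. So whp these errors, together with the terms of order $\alpha\mathcal M$, are below $d^{-10}$ on all time intervals at once.

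By (9) and (10),
$$2\gamma\sum_b\langle h_b,\phi_b(g_b)\rangle=2D+2\gamma\langle Pr,PA\bar\phi\rangle\ge D-\gamma^2\Gamma^2\|r\|^2.$$
Hence, for every $s\in[0,d]$,
$$V(d)+\int_s^dD+\alpha\sum_{\text{rounds in }(s,d]}\nu_b\|g_b^{\rm ex}\|\le V(s)+\gamma^2\Gamma^2\int_s^d\|r\|^2+d^{-10}.\tag{11}$$
Here $\gamma^2\Gamma^2=O_P(n/d)$. At $s=0$, the right side is $O_P(\Delta)$ by Lemma 3 and (7).

Let $I_j=\int_0^ds^jD\,ds$, so that $I_0=O_P(\Delta)$. For $j=1,2$, multiply (11) by $js^{j-1}$, integrate, and use $V\le D$. This gives
$$I_j\le jI_{j-1}+\gamma^2\Gamma^2\int_0^ds^j\|r\|^2\,ds+d^{j-10}=O_P(\Delta).$$
By Cauchy–Schwarz,
$$\int_0^d\sqrt D\,ds\le\Big(\int_0^d(1+s)^2D\,ds\Big)^{1/2}=O_P(\sqrt\Delta).\tag{12}$$

**Step 3: the displacement.** By the same application of Lemma 2, the change in $\theta$ over $0\le s\le d$ is within $d^{-10}$ of $-(\Theta_1+\Theta_2+\Theta_3)$, where
$$\Theta_1=\gamma\int_0^d\bar\phi\,ds,\qquad\Theta_2=\gamma\int_0^dJh\,ds,\qquad(\Theta_3)_b=\alpha\sum_{\text{rounds on }b\text{ in }(0,d]}g_b^{\rm ex}.$$

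By (7) and (10), both $\|\Theta_1\|$ and $\|PA\Theta_1\|$ are $O_P(\gamma\Gamma)=O_P(\sqrt{n/d})$.

By (9) and (12), $\|W^{-1}\Theta_2\|=O_P(\sqrt{\gamma\Delta})$. By Lemma 4, both $\|\Theta_2\|$ and $\|PA\Theta_2\|$ are then $O_P(\sqrt\Delta)$.

Applying $PA$ to the change in $\theta$ gives the change in $Pr$, which is $O_P(\sqrt\Delta)$ by Lemma 3 and (11). Hence $\|PA\Theta_3\|=O_P(\sqrt\Delta)$. Inequality (11) also gives $\sum_b\nu_b\|(\Theta_3)_b\|=O_P(\Delta)$. By the definition of $\nu_b$,
$$|u^\top A\Theta_3|=O_P(\Delta),\qquad\sum_b\|(\Theta_3)_b\|=O_P(\sqrt\kappa\,\Delta).$$
Now (2) and $\Delta=O(1)$ yield
$$\|\Theta_3\|^2=O_P\Big(\Delta+\frac{\kappa m\log d}{n}\,\Delta^2\Big)=O_P(\Delta).$$
The last step holds because, by (4),
$$\frac{\kappa m\Delta\log d}{n}\le\frac{km\log^2d}{n}+\frac{n\log d}{d}=o(1).\qquad\square$$

**Proof of Theorems 1 and 3.** Lemmas 3 and 5 give $\|\hat\theta-\theta_S^*\|^2=O_P(\Delta)$. Undoing the rescaling proves Theorem 3 and the first bound of Theorem 1. The second bound follows from
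$$|S|\lambda^2+\|\vartheta\|^2=\sum_b\min\{\|\theta_b^*\|^2,\lambda^2\}.\qquad\square$$

## A.6 Proof of Theorem 2

Rescale so that $\sigma=1$. Then $R=O(1)$ on $\mathcal E$, and $\kappa\le1/\alpha$. Call the first round on a module its *discovery*. The order of discoveries is uniformly random and independent of the data. Put
$$c_1=\frac1{4(1+K^2)},\qquad\delta^2=\frac{28\,n\ell}{(1-\beta)c_1\eta},\qquad N_2=\Big\lceil\frac{384\,n\ell}{c_1m}\Big\rceil.$$
The assumptions give $\delta\ell=o(1)$ and $N_2=o(B)$.

**Step 1: discoveries occur when all exponents are small.** By Lemma 1(ii), at most $R^2/\alpha^2$ rounds end with an exponent above $3\ell$. After each, that module waits for an expected time of at most $\alpha^3$. Discoveries occur at total rate at most $B$. So, except with probability $O(B\alpha)+o(1)$, all exponents are at most $3\ell$ just before every discovery.

**Step 2: many discoveries see a large gradient.** Just before module $b$ is discovered, the history depends only on $y$, the clocks and the columns already discovered. Given these, the rows of the remaining columns of $X$ are independent Gaussian vectors with covariance
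$$I-\frac{ww^\top}{1+\|w\|^2}\succeq\frac{I}{1+K^2},$$
where $w$ is the undiscovered part of $\theta^*$. So $A_b^\top r$ is conditionally Gaussian with covariance at least $(4c_1\|r\|^2/n)I$.

Call the discovery *good* if $\|g_b\|^2\ge c_1m\|r\|^2/n$. By Anderson's inequality, this has conditional probability at least $\Pr(\chi_m^2\ge m/4)\ge1/2$. By Azuma's inequality, whp at least $N_2/3$ of the first $N_2$ discoveries are good.

**Step 3: a good discovery captures the sampler.** Consider a good discovery made while $\|r\|\ge\delta$ and all exponents are at most $3\ell$. Over $\lceil1/(16\alpha)\rceil$ consecutive rounds on that module, its gradient keeps at least half of its norm. After each such round, its exponent is therefore at least
$$(1-\beta)\,\frac{\kappa c_1m\delta^2}{4n}=7\ell.$$
So each next round chooses another module with probability at most $B\alpha^4$. By a union bound over at most $B/\alpha$ rounds, whp none of these runs is interrupted.

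By (3), each run multiplies $\|r\|^2$ by at most $1-c_1m/(64n)$. After $N_2/3$ runs, $\|r\|^2$ would be at most $\alpha^2R^2<\delta^2$. Hence whp $\|r\|\le\delta$ before discovery $N_2+1$.

**Step 4: the rest of the run cannot recover the signal.** Let $\theta'$ be the iterate just after discovery $N_2+1$. Whp all exponents are then at most $3\ell+4\kappa\delta^2=O(n\ell/m)$. By Lemma 1(iii), the remaining path length is $O_P(\delta\sqrt{n\ell/m})$. Also $\|A(\hat\theta-\theta')\|\le\delta$. Inequality (2) gives
$$\|\hat\theta-\theta'\|=O_P(\delta\ell)=o_P(1).$$

The vector $\theta'$ vanishes outside a uniformly random set of $N_2+1$ modules. That set carries an expected fraction $(N_2+1)/B=o(1)$ of $\|\theta^*\|^2$. Therefore $\|\theta'-\theta^*\|\ge\|\theta^*\|-o_P(1)$, and the same holds for $\hat\theta$. $\square$
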